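# State–Message Trade-offs for Disturbance Rejection in Laplacian-Coupled Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang and Yi steer passive nonlinear agents to an optimal resource allocation while each agent's observation is corrupted by $k$ sinusoids of known frequencies. Their controller has $2k+3$ states per agent. We determine how far this number can be reduced by time-invariant, Laplacian-coupled protocols that know neither the graph nor the other agents' frequencies. Agents come in $r$ types, and a protocol must work on every connected network containing all types, with any multiplicities. Our lower bounds cover linear protocols, and $C^1$ protocols that rest at the origin and have a decaying error bound proportional to small data.

In this class the least number of states per agent is $\Theta(k/r+k^{2/3})$. The exponent comes from a trade-off with the message dimension $\mu$. Given enough types, for $1\ll\mu\ll k^{2/3}$ the least order of an observer-based protocol is $(1+o(1))\,k\sqrt{8/\mu}$, and other architectures save at most a factor $2+o(1)$. A guaranteed unique leader lowers the exponent from $2/3$ to $1/2$, up to a factor $\sqrt{\log k}$.

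## 1 Introduction

In many coordination problems, the set point of a multi-agent system is the solution of an optimization problem whose data are scattered over the network. Resource allocation is a standard case: the agents minimize a sum of local costs while their outputs add up to a total demand [1]. Tang and Yi [2] solved this problem for passive nonlinear agents that observe their local demands through sinusoidal disturbances. Their algorithm needs no initialization and no knowledge of the graph. With $k$ frequencies, every agent runs an observer of order $2k+1$ and two further states.

Here we ask whether every agent needs that many states. The optimum depends only on the sum of the demands, so no agent has to recover its own demand, and the network might share the filtering. The difficulty is that the agents have unrelated frequencies. Moreover, every signal they exchange is distorted by an unknown graph.

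Related designs also place a full signal model in each controller. Examples are found in dynamic average consensus [3], distributed optimization [4] and flow control [5]. For linear output synchronization, an internal model in every agent is necessary [6]. The reduced-order distributed observer of [7] saves only the rank of each local measurement. Recently, Kuznetsov and Frontoni [8] argued that, for a disturbance acting on the plant, adding non-communicating agents cannot replace memory in each agent. They raised the question of what communication would change. We know of no earlier graph-independent protocol for the problem of [2] that has order sublinear in $k$ and belongs to the class below, and of no corresponding lower bound.

We give each agent one of $r$ types and require the protocol to work whenever all types are present. The algorithm of [2] is the case $r=1$. For the Laplacian-coupled protocols defined in Section 3, our contributions are as follows.

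(i) We construct a linear network filter that solves the problem of [2] for the same passive agents, with $O(k/r+r^2)$ states and messages of dimension $O(r^2)$. It needs no initialization, and each agent uses only its own frequencies.

(ii) We prove that $n$ states and messages of dimension $\mu$ must satisfy $(n+2)(1+\sqrt{2\mu})\ge 2k+2$, for any number of types. For the observer-based architecture of [2], a stronger bound matches our construction, including the leading constant, when $1\ll\mu\ll k^{2/3}$. With no limit on $\mu$, the least order is $\Theta(k/r+k^{2/3})$.

(iii) We show that the exponent $2/3$ is caused by the possible repetition of types. If one type is guaranteed to occur exactly once, then with enough types $O(\sqrt{k\log k})$ states suffice, and $\Omega(\sqrt k)$ are needed.

The filter adapts the polynomial evaluation scheme of Paterson and Stockmeyer [9]. Counting parameters, as they do, gives a lower bound of order only $\sqrt k$. To reach $k^{2/3}$, we combine a count of poles with a shortest-word argument of the kind used for weighted automata [10].

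Section 2 contains preliminaries, and Section 3 formulates the problem. The algorithm and the lower bound are in Section 4. Section 5 treats unrestricted messages and the effect of a leader, and Section 6 concludes.

*Notations:* We write $\iota=\sqrt{-1}$ and $a_+=\max(a,0)$. The all-one vector is $\mathbf 1$. Polynomials and rational functions of $s$ have real coefficients, and $\mathbb R(s)$ is the field of rational functions. Spans and dimensions are over $\mathbb R$ unless stated otherwise. A null set is a set of Lebesgue measure zero.

## 2 Preliminaries

This section collects one fact about graphs and two about polynomials.

### 2.1 Graph theory

Let $\mathcal G$ be a connected undirected graph on $N$ nodes, with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L=[l_{ij}]$. Let $\Pi\neq0$ be a diagonal matrix with entries in $\{0,1\}$. The system
$$\dot\sigma=-(L+\Pi)\sigma+w,$$
with input $w\in\mathbb R^N$ and output $\Pi\sigma$, is called a *channel* to the nodes selected by $\Pi$. It costs each node one state and one transmitted variable.

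**Lemma 1.** *A channel is exponentially stable, and its transfer matrix $G(s)=\Pi(sI+L+\Pi)^{-1}$ satisfies $\mathbf 1^{\mathsf T}G(0)=\mathbf 1^{\mathsf T}$.*

**Proof.** Both $L$ and $\Pi$ are positive semidefinite. The kernel of $L$ is spanned by $\mathbf 1$, and $\Pi\mathbf 1\ne0$. Hence $L+\Pi$ is positive definite. The identity follows from $\mathbf 1^{\mathsf T}\Pi=\mathbf 1^{\mathsf T}(L+\Pi)$. ∎

### 2.2 Polynomials and rational matrices

**Lemma 2.** *Let $R(s)=C(sI-A)^{-1}B$ with $A\in\mathbb R^{\rho\times\rho}$. There are $\rho$ homogeneous linear conditions on a polynomial vector $x$ under which $Rx$ is polynomial. In that case $\deg x\le D$ implies $\deg Rx\le D-1$.*

**Proof.** The matrix $(s^aI-A^a)(sI-A)^{-1}$ is polynomial for every $a\ge 0$. So for $x=\sum_a x_as^a$, the vector $Rx$ differs by a polynomial from $C(sI-A)^{-1}\sum_aA^aBx_a$. Impose $\sum_aA^aBx_a=0$. The degree drops because $R$ is strictly proper. ∎

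**Lemma 3.** *Let $Y$ be a finite-dimensional space of polynomials. Suppose that, for a non-null set of $(\omega_1,\dots,\omega_k)\in(0,\infty)^k$, some nonzero element of $Y$ vanishes at $\iota\omega_1,\dots,\iota\omega_k$. Then $\dim(Y+sY)\ge2k+2$.*

**Proof.** Let $Y_l$ consist of the elements of $Y$ that vanish at $\iota\omega_1,\dots,\iota\omega_l$, with $Y_0=Y$. The condition $Y_l=Y_{l-1}\ne\{0\}$ defines a Borel set of tuples. For fixed $\omega_1,\dots,\omega_{l-1}$, it holds for only finitely many $\omega_l$. This set is therefore null by Fubini's theorem.

Hence some tuple satisfies $Y_0\supsetneq Y_1\supsetneq\dots\supsetneq Y_k\neq\{0\}$. Choose $p_l\in Y_{l-1}\setminus Y_l$ for $l\le k$, and $0\ne p_{k+1}\in Y_k$. Suppose that $\sum_l(a_l+b_ls)p_l=0$ with real $a_l,b_l$. Evaluating at $\iota\omega_1,\dots,\iota\omega_k$ in turn gives $a_l=b_l=0$ for $l\le k$. Then also $a_{k+1}=b_{k+1}=0$. Thus the $2k+2$ polynomials $p_l,\,sp_l$ are independent. ∎

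## 3 Problem Formulation

As in [2], the agents are smooth systems with scalar input and output,
$$\dot x_i=g_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad i=1,\dots,N. \tag{1}$$
Their outputs should converge to the solution $y^*$ of
$$\text{minimize }\sum_i f_i(y_i)\qquad\text{subject to }\sum_i y_i=\sum_i d_i^0 . \tag{2}$$
Agent $i$ observes
$$d_i(t)=d_i^0+\sum_{l=1}^k d_i^l\sin(\omega_{il}t+\varphi_{il}).$$
It knows its tuple $\Omega_i=(\omega_{i1},\dots,\omega_{ik})$ of distinct positive frequencies. The constant, the amplitudes and the phases are unknown. We use the assumptions of [2], taking the Lipschitz condition there to be global.

**Assumption 1.** Each $f_i$ is $C^2$, with $0<\underline h_i\le f_i''\le\overline h_i<\infty$.

**Assumption 2.** There are smooth maps $\mathbf x_i,\mathbf u_i$ with $g_i(\mathbf x_i(y),\mathbf u_i(y))=0$ and $h_i(\mathbf x_i(y))=y$ for all $y\in\mathbb R$. The map $\mathbf u_i$ is $\kappa_i$-Lipschitz.

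**Assumption 3.** Put $x_i^*=\mathbf x_i(y_i^*)$ and $u_i^*=\mathbf u_i(y_i^*)$. There is a $C^1$ storage function $V_i$, bounded above and below by $\mathcal K_\infty$ functions of $\|x_i-x_i^*\|$, such that $\dot V_i\le(y_i-y_i^*)(u_i-u_i^*)$.

Each agent has a *type* $\tau_i\in\{1,\dots,r\}$ and a *label* $(\tau_i,\Omega_i)$. A *network* is a connected weighted undirected graph of labeled agents in which every type occurs at least once. Labels may repeat.

A *protocol* of order $n$ and message dimension $\mu$ gives agent $i$ a controller
$$
\begin{aligned}
\dot\xi_i&=F(\xi_i,y_i,d_i,v_i), & u_i&=U(\xi_i,y_i,d_i,v_i),\\
m_i&=M(\xi_i,y_i), & v_i&=\sum_j a_{ij}(m_j-m_i),
\end{aligned}\tag{3}
$$
where $\xi_i\in\mathbb R^n$ and $m_i\in\mathbb R^\mu$. The maps are $C^1$. They may depend arbitrarily on the agent's label, plant and cost, and on common design constants. They may not depend on the graph, on $N$, or on the other labels.

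The protocol is *observer-based* if $\xi_i=(\eta_i,\zeta_i)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, with $n_1,n_2$ fixed, and
$$
\begin{aligned}
\dot\eta_i&=F_1(\eta_i,d_i), & w_i&=O(\eta_i,d_i),\\
\dot\zeta_i&=F_2(\zeta_i,y_i,w_i,v_i), & u_i&=U(\zeta_i,y_i,w_i,v_i), & m_i&=M(\zeta_i,y_i).
\end{aligned}\tag{4}
$$
Here only $F_1$ and $O$ depend on $\Omega_i$, and $w_i$ may have any finite dimension. The algorithm of [2] has this form, with $r=1$, $n_1=2k+1$ and $n_2=\mu=2$.

The lower bounds use a single instance of (1)–(2), which we call the *benchmark*:
$$\dot y_i=-y_i+u_i,\qquad f_i(y_i)=\tfrac12y_i^2 .$$
It satisfies Assumptions 1–3, and its solution is the average $y_i^*=\frac1N\sum_jd_j^0$.

A protocol is called *exact* if the following hold on the benchmark. All its maps vanish at the origin. For every network there are $\delta_0>0$ and a function $\beta(t)\to0$ such that the solution starting at the origin satisfies
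$$\|y(t)-y^*\|\le\delta\,\beta(t)\quad\text{for all }t\ge0,\qquad\text{whenever }\delta:=\sum_{i}\sum_{l=0}^k|d_i^l|\le\delta_0. \tag{5}$$

Our problem is the following. *Given $k$ and $r$, find how small $n$ and $\mu$ can be for an exact protocol, and attain these values for all agents satisfying Assumptions 1–3.*

**Remark 1.** For a linear protocol, (5) says only that $y(t)\to y^*$, by superposition. No convergence rate is prescribed. Time invariance and the equilibrium at the origin exclude clocks. Some restriction of this kind is needed, since the running mean $t^{-1}\int_0^td_i$ removes any number of sinusoids, at the slow rate $1/t$.

## 4 Main Results

We first design the protocol and then prove the lower bound.

### 4.1 A filter shared by the network

Put $\phi=1/(s+1)$ and $p=\lceil 2k/(r+1)\rceil$. Since $s\phi=1-\phi$, the notch filter
$$\Psi_i(s)=\phi^{2k}\prod_{l=1}^k\Big(1+\frac{s^2}{\omega_{il}^2}\Big)=\prod_{l=1}^k\Big(\phi^2+\frac{(1-\phi)^2}{\omega_{il}^2}\Big)$$
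is a polynomial in $\phi$ of degree at most $2k\le p(r+1)$. It equals $1$ at $s=0$ and vanishes at $s=\pm\iota\omega_{il}$. Following [9], split it as
$$\Psi_i=\sum_{b=0}^r\phi^{bp}\,\psi_{ib},\qquad \psi_{ib}=\sum_{a=0}^pc_{iba}\phi^a .$$
The factors $\psi_{ib}$ depend on the agent, but all of them can be read from one chain of $p$ states. The factors $\phi^{bp}$ are common to all agents, so the network can apply them collectively.

The local part of the controller is
$$\eta_{i0}=d_i,\qquad\dot\eta_{ia}=-\eta_{ia}+\eta_{i,a-1}\quad(1\le a\le p),\qquad w_i^{r,b}=\sum_{a=0}^pc_{iba}\eta_{ia}\quad(0\le b\le r). \tag{6}$$

The shared part has stages $\tau=r,\dots,1$. Stage $\tau$ carries $\tau+1$ signals to the agents of type $\tau$, who merge the last two. Let $\Pi_\tau$ select these agents, and set
$$
\begin{aligned}
\dot\sigma^{\tau,b}&=-(L+\Pi_\tau)\sigma^{\tau,b}+w^{\tau,b} &&(0\le b\le\tau),\\
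w^{\tau-1,b}&=\Pi_\tau\sigma^{\tau,b} &&(0\le b\le\tau-2),\\
w^{\tau-1,\tau-1}&=\Pi_\tau\big(\sigma^{\tau,\tau-1}+\mathrm{col}(\theta_{1p},\dots,\theta_{Np})\big),\\
\dot\theta_{ia}&=-\theta_{ia}+\theta_{i,a-1},\qquad\theta_{i0}=\sigma_i^{\tau_i,\tau_i} &&(1\le a\le p).
\end{aligned}\tag{7}
$$
Each agent has only one chain $\theta_i$, which serves the stage of its own type.

Finally, $\hat d=w^{0,0}$ drives the primal–dual loop of [1, 2]:
$$u_i=-\gamma f_i'(y_i)+\lambda_i+\mathbf u_i(y_i),\qquad\dot\lambda=-L\lambda-Lz+\hat d-y,\qquad\dot z=L\lambda. \tag{8}$$

The next lemma shows that the filter removes the disturbances and preserves the total demand.

**Lemma 4.** *On every network and from every initial state, the states of (6)–(7) are bounded. Moreover, $\hat d(t)$ converges exponentially to a constant vector $\hat d^0$ with $\mathbf 1^{\mathsf T}\hat d^0=\mathbf 1^{\mathsf T}d^0$.*

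**Proof.** By Lemma 1, (6)–(7) is a cascade of exponentially stable linear systems. Let $G_\tau$ be the transfer matrix of the channel to type $\tau$. The scalar $\phi$ commutes with $G_\tau$, so for zero initial states (7) gives
$$\sum_{b=0}^{\tau-1}\phi^{bp}w^{\tau-1,b}=G_\tau\sum_{b=0}^{\tau}\phi^{bp}w^{\tau,b}.$$
The transfer matrix from $d$ to $\hat d$ is therefore $G_1\cdots G_r\,\mathrm{diag}(\Psi_1,\dots,\Psi_N)$. Its $i$-th column vanishes at $\pm\iota\omega_{il}$ for all $l$. The steady-state output is thus $\hat d^0=G_1(0)\cdots G_r(0)d^0$, and Lemma 1 gives its sum. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and let $\gamma>\max_i\kappa_i/\underline h_i$. On every network and from every initial state, the trajectories of (1), (6)–(8) are bounded and $y(t)\to y^*$. The protocol is exact and observer-based, with*
$$\mu=2+\frac{r(r+3)}2,\qquad n=2\Big\lceil\frac{2k}{r+1}\Big\rceil+\mu .$$

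**Proof.** By optimality, $\lambda^*=\gamma f_i'(y_i^*)$ does not depend on $i$. By Lemma 4, $\mathbf 1^{\mathsf T}(\hat d^0-y^*)=0$, so $Lz^*=\hat d^0-y^*$ has a solution. Put
$$\bar y=y-y^*,\qquad\bar\lambda=\lambda-\lambda^*\mathbf 1,\qquad\bar z=z-z^*,\qquad e=\hat d-\hat d^0 .$$
Then $\dot{\bar\lambda}=-L\bar\lambda-L\bar z-\bar y+e$ and $\dot{\bar z}=L\bar\lambda$. With $c=\min_i(\gamma\underline h_i-\kappa_i)>0$, Assumptions 1 and 2 give
$$\bar y_i(u_i-u_i^*)\le-c\bar y_i^2+\bar y_i\bar\lambda_i .$$
Hence $V=\sum_iV_i+\frac12\|\bar\lambda\|^2+\frac12\|\bar z\|^2$ satisfies
$$\dot V\le-c\|\bar y\|^2-\bar\lambda^{\mathsf T}L\bar\lambda+\bar\lambda^{\mathsf T}e\le-c\|\bar y\|^2+\|e\|(1+V).$$
Since $\|e\|$ is integrable, Gronwall's inequality shows that $V$ is bounded. So the trajectories are bounded, $\bar y$ is square integrable, and $\dot y$ is bounded. Barbalat's lemma gives $\bar y\to0$.

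On the benchmark the protocol is linear, so it is exact. It has the form (4), with (6) as the observer. The message consists of $\lambda_i$, $z_i$ and $\sum_{\tau=1}^r(\tau+1)$ channel variables. The remaining states are the two chains of length $p$. ∎

**Remark 2.** Types need not be assigned centrally. If they are drawn independently and uniformly, all are present with probability at least $1-re^{-N/r}$.

### 4.2 The lower bound

Linearize an exact protocol at the origin on the benchmark. In the state $x_i=(y_i,\xi_i)$, of dimension $\nu=n+1$, an agent with label $\alpha$ becomes
$$\dot x_i=A_\alpha x_i+b_\alpha d_i+E_\alpha v_i,\qquad m_i=M_\alpha x_i,\qquad y_i=c_\alpha x_i . \tag{9}$$
Let $H_{ji}(s)$ be the transfer function from $d_i$ to $y_j$ in a network of such agents.

Scale the data to zero and divide (5) by $\delta$. By differentiable dependence on parameters, the zero-state response of the linearized network also tends to $y^*$. The input $d_i=1$ gives $y_j\to1/N$. For $\omega$ in $\Omega_i$, the input $d_i=\sin\omega t$ gives $y_j\to0$, so $H_{ji}(s)/(s^2+\omega^2)$ has no pole at $\iota\omega$. Thus, in every network and for all $i,j$,
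$$H_{ji}\not\equiv0,\qquad H_{ji}(\iota\omega)=0\quad\text{for every }\omega\text{ in }\Omega_i. \tag{10}$$
Any family of systems (9) with property (10) is called a *blocking family of size* $(\nu,\mu)$.

For such a family, let $\chi_\alpha=\det(sI-A_\alpha)$ and
$$Q_\alpha=M_\alpha(sI-A_\alpha)^{-1}b_\alpha,\qquad P_\alpha=M_\alpha(sI-A_\alpha)^{-1}E_\alpha,\qquad C_\alpha=c_\alpha(sI-A_\alpha)^{-1}E_\alpha .$$
These describe how an agent emits, relays and receives a signal. A *word of length* $T\ge0$ is a row vector
$$W=C_{\alpha_{T+1}}P_{\alpha_T}\cdots P_{\alpha_1}\in\mathbb R(s)^{1\times\mu}, \tag{11}$$
with arbitrary labels. We first show that every word must reject the disturbances on its own.

**Lemma 5.** *In a blocking family:*

*(a) For every label $\alpha$, some word $W$ has $WQ_\alpha\ne0$.*

*(b) For every word $W$ there is a nonzero polynomial $\chi_W$ with the following property. For every label $\alpha=(\tau,\Omega)$, the function $\chi_W\chi_\alpha WQ_\alpha$ is a polynomial that vanishes at $\iota\omega$ for all $\omega$ in $\Omega$.*

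**Proof.** Index the matrices by agents. We have $m_i=P_iv_i+Q_id_i$ and $v=-(L\otimes I_\mu)m$. For $j\neq i$, the Neumann series gives
$$H_{ji}=\sum_{T\ge0}(-1)^{T+1}\sum_{i_1,\dots,i_T}l_{ji_T}\cdots l_{i_2i_1}l_{i_1i}\;C_jP_{i_T}\cdots P_{i_1}Q_i, \tag{12}$$
where the term $T=0$ is $-l_{ji}C_jQ_i$. The series converges when $s$ is not an eigenvalue of any agent and $\|L\|\max_a\|P_a(s)\|<1$. In particular, it converges for large $|s|$. Since $H_{ji}\not\equiv0$, part (a) follows.

For (b), write $W$ as in (11). Form a path whose nodes $0,1,\dots,T+1$ have labels $\alpha,\alpha_1,\dots,\alpha_{T+1}$. Extend it by $r$ nodes with fixed labels, one of each type. Give every edge the weight $\varepsilon>0$. This is a network; call its state matrix $\mathbf A_\varepsilon$.

The function
$$\Delta(s,\varepsilon)=\det(sI-\mathbf A_\varepsilon)\,H_{T+1,0}(s)$$
is a polynomial in $(s,\varepsilon)$. By (10), $\Delta(\iota\omega,\varepsilon)=0$ for all $\varepsilon>0$ and all $\omega$ in $\Omega$. So the coefficient of each power of $\varepsilon$ vanishes at $\iota\omega$.

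The unique shortest walk from $0$ to $T+1$ has $T+1$ steps. Hence (12) gives $H_{T+1,0}=\varepsilon^{T+1}WQ_\alpha+O(\varepsilon^{T+2})$. The coefficient of $\varepsilon^{T+1}$ in $\Delta$ is therefore $\chi_W\chi_\alpha WQ_\alpha$, where $\chi_W$ is the product of the characteristic polynomials of all nodes except node $0$. This product does not depend on $\alpha$. ∎

The next lemma is the main step. Along a shortest word, each relay reduces the dimension of a space of polynomial signals by at most its own order. The spaces found at different positions are independent, and all of them must fit into the same $\mu$ message coordinates.

**Lemma 6.** *Suppose that all $P_\alpha$ and $C_\alpha$ have realizations of order $\rho\ge1$. Let $Z$ be a space of polynomial $\mu$-vectors of degree at most $D$, annihilated by every word of length less than $T$. Then every word $W$ of length $T$ satisfies*
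$$\dim WZ\le D+\sqrt{2\rho\mu(D+1)} .$$

**Proof.** Put $K=\dim WZ$. After passing to a subspace, we may assume that $\dim Z=K$ and that $W$ is injective on $Z$. Write $W$ as in (11), and let $\Phi_0=I$ and $\Phi_l=P_{\alpha_l}\cdots P_{\alpha_1}$. For $0\le l\le T$, define
$$Z_l=\{x\in Z:\ \Phi_0x,\dots,\Phi_lx\text{ are polynomial}\}.$$
Repeated use of Lemma 2 gives $\dim Z_l\ge K-l\rho$, and $\deg\Phi_lx\le D$ for $x\in Z_l$.

We claim that the map
$$Z_0\times\dots\times Z_T\ni(x_0,\dots,x_T)\longmapsto\sum_{l=0}^T\Phi_lx_l$$
is injective. Suppose that a nonzero tuple is mapped to zero, and let $j$ be the largest index with $x_j\ne0$. Multiply the sum on the left by $S=C_{\alpha_{T+1}}P_{\alpha_T}\cdots P_{\alpha_{j+1}}$. For $l<j$, the row $S\Phi_l$ is a word of length $T-j+l<T$, so it annihilates $x_l$. Since $S\Phi_j=W$, we obtain $Wx_j=0$. This contradicts the injectivity of $W$ and proves the claim.

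The image consists of polynomial $\mu$-vectors of degree at most $D$. Hence
$$\sum_{l=0}^T(K-l\rho)_+\le\mu(D+1). \tag{13}$$

Now apply Lemma 2 to $C_{\alpha_{T+1}}$. On a subspace of $Z_T$ of codimension at most $\rho$, the scalar $Wx$ is a polynomial of degree at most $D-1$. Injectivity gives $K-(T+1)\rho\le D$. So $(K-D-l\rho)_+=0$ for $l>T$, and (13) yields
$$\mu(D+1)\ge\sum_{l=0}^\infty(K-D-l\rho)_+\ge\int_0^\infty(K-D-l\rho)_+\,dl=\frac{(K-D)_+^2}{2\rho}.$$
This is the stated inequality. ∎

**Theorem 2.** *For any number of types, every blocking family of size $(\nu,\mu)$ satisfies*
$$(\nu+1)\big(1+\sqrt{2\mu}\big)\ge2k+2. \tag{14}$$
*In particular, every exact protocol satisfies*
$$n\ge\frac{2k+2}{\sqrt{2\mu}+1}-2 .$$
*Every exact observer-based protocol satisfies*
$$n\ge\frac{4k+6}{\sqrt{2\mu}+2}-2 .$$

**Proof.** We proceed in three steps.

*Step 1: one word serves many frequency tuples.* For $\alpha=(1,\Omega)$, let $T(\Omega)$ be the least length of a word that does not annihilate $Q_\alpha$. It is finite by Lemma 5(a).

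For each length, select finitely many words that span, over $\mathbb R(s)$, all words of that length. For every $\Omega$, some selected word of length $T(\Omega)$ does not annihilate $Q_\alpha$. Only countably many words have been selected. Hence there are a word $W$, of some length $T$, and a non-null set $\mathcal F$ such that
$$T(\Omega)=T\quad\text{and}\quad WQ_{(1,\Omega)}\neq0\qquad\text{for all }\Omega\in\mathcal F .$$
This uses only that a countable union of null sets is null. No regularity of the protocol in $\Omega$ is needed.

Let $X$ be the span of the vectors $\chi_\alpha Q_\alpha$ with $\alpha=(1,\Omega)$ and $\Omega\in\mathcal F$. They are polynomial, of degree at most $\nu-1$. Every word shorter than $T$ annihilates $X+sX$. By Lemma 5(b), the space $Y=\chi_WWX$ satisfies the hypothesis of Lemma 3. Therefore
$$\dim W(X+sX)\ge2k+2. \tag{15}$$

*Step 2: the general bound.* Apply Lemma 6 with $Z=X+sX$ and $D=\rho=\nu$. This gives
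$$2k+2\le\nu+\sqrt{2\mu\nu(\nu+1)},$$
which implies (14). For an exact protocol, substitute $\nu=n+1$.

*Step 3: observer-based protocols.* In (4), the input $v_i$ does not excite $\eta_i$. So $P_\alpha$ and $C_\alpha$ have realizations of order $\rho=n_2+1$. For $\alpha=(1,\Omega)$, the cascade structure gives
$$Q_\alpha=R\,\tilde Q_\alpha,\qquad\chi_\alpha=\chi\,\tilde\chi_\alpha .$$
Here $\tilde Q_\alpha$ and $\tilde\chi_\alpha$ are the transfer vector and the characteristic polynomial of the linearized observer. The matrix $R$, from $w_i$ to $m_i$, is strictly proper and has a realization of order $\rho$ with characteristic polynomial $\chi$. Neither $R$ nor $\chi$ depends on $\Omega$.

Let $\tilde Z$ be spanned by $\tilde\chi_\alpha\tilde Q_\alpha$ and $s\tilde\chi_\alpha\tilde Q_\alpha$ for $\Omega\in\mathcal F$. These vectors are polynomial, of degree at most $n_1+1$, and $X+sX=\chi R\tilde Z$. By Lemma 2, $R$ maps a subspace of $\tilde Z$ of codimension at most $\rho$ onto a space $Z$ of polynomial vectors of degree at most $n_1$.

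All words shorter than $T$ annihilate $Z$, and (15) gives $\dim WZ\ge2k+2-\rho$. Lemma 6 and the inequality of arithmetic and geometric means now give
$$2k+1-n_2\le n_1+\sqrt{2\mu(n_1+1)(n_2+1)}\le n_1+\frac{n+2}2\sqrt{2\mu}.$$
Thus $2k+3\le(n+2)\big(1+\tfrac12\sqrt{2\mu}\big)$, as claimed. ∎

**Remark 3.** Theorem 2 does not rely on weak links or small networks. Lemma 5(b) needs only infinitely many values of $\varepsilon$, so large integers suffice. For an integer $\varepsilon$, replace each node of the path by $\varepsilon$ copies, and each edge by a complete bipartite graph with unit weights. Copies that start at zero and receive the same observation stay equal, and they reproduce the weighted path. This is the symmetry argument familiar from anonymous networks [11]. Hence the theorem holds even if exactness is required only on unit-weight networks with at least a prescribed number of agents of each type.

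The two theorems determine the trade-off between states and messages.

**Corollary 1.** *For $\mu\ge4$, let $n_{\rm ob}(k,\mu)$ be the least order of an exact observer-based protocol with message dimension at most $\mu$ and any number of types. Then*
$$\frac{4k+6}{\sqrt{2\mu}+2}-2\;\le\; n_{\rm ob}(k,\mu)\;\le\;\frac{4k}{\sqrt{2\mu}-2}+\mu+2 .$$
*If $\mu\to\infty$ and $\mu=o(k^{2/3})$, then $n_{\rm ob}=(1+o(1))\,k\sqrt{8/\mu}$. In the same range, every exact protocol has order at least $(\frac12-o(1))\,n_{\rm ob}$.*

**Proof.** The lower bounds come from Theorem 2. For the upper bound, use Theorem 1 with the largest $r$ such that $2+r(r+3)/2\le\mu$. Maximality gives $2\mu<r^2+5r+8<(r+3)^2$, so $r+1>\sqrt{2\mu}-2$. ∎

## 5 Applications and Discussions

We now remove the limit on the message dimension and then examine networks with a leader.

### 5.1 The least number of states

Let $n^*(k,r)$ be the least order of an exact protocol with at most $r$ types and messages of any dimension.

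**Theorem 3.** *For all $k,r\ge1$,*
$$n^*(k,r)+1\ge\max\Big\{\frac{2k+1}r,\ \frac12\big((2k+2)^{1/3}-1\big)^2\Big\}.$$
*As $k\to\infty$, uniformly in $r$,*
$$n^*(k,r)=\Theta\big(k/r+k^{2/3}\big).$$
*This order is attained by a protocol that works for all agents satisfying Assumptions 1–3.*

**Proof.** Let $\nu=n+1$, and take a network with one agent of each type. Its transfer function $H_{11}$ is strictly proper, of order at most $r\nu$. By (10), it is nonzero and has at least $2k$ zeros. Hence $r\nu\ge2k+1$.

For the second bound we construct a blocking family with short messages. Fix a label $o$. For each label $\alpha$, join a linearized agent with label $\alpha$, the *leaf*, to one with label $o$, the *hub*, by an edge of weight one. Set the hub's observation to zero. Regard the pair as one system with $2\nu$ states, whose observation and output are those of the leaf.

Connect such pairs through their hubs only. The coupling between pairs is then
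$$E_oM_o\sum_ja_{ij}\big(x_j^{\rm hub}-x_i^{\rm hub}\big).$$
So each pair has the form (9), with the hub state as its message. Every network of pairs is a network of the original agents and therefore satisfies (10). The pairs thus form a blocking family of size $(2\nu,\nu)$. By (14),
$$2k+2\le(2\nu+1)\big(1+\sqrt{2\nu}\big)\le\big(1+\sqrt{2\nu}\big)^3,$$
which gives the second bound.

For the upper bound, apply Theorem 1 with $\min\{r,\lceil k^{1/3}\rceil\}$ types. ∎

For $r=1$ the theorem gives $n\ge2k$. So the algorithm of [2] is within three states of optimal among exact protocols with one type.

With more types the savings are substantial. The table gives the counts from Theorem 1. They apply, for example, to the inventory and average consensus problems of [2] with disturbed observations.

| $k$ | order in [2] | types $r$ | message dimension $\mu$ | order $n$ |
|---|---|---|---|---|
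| 50 | 103 | 4 | 16 | 56 |
| 1000 | 2003 | 15 | 137 | 387 |

These are counts of dimensions only. The coefficients $c_{iba}$ can be large, and we make no claim about conditioning or transient performance.

### 5.2 Networks with a unique leader

The proof of Lemma 5 uses paths on which any type may repeat. We now show that this freedom is essential. Add a type $0$, and admit only networks in which exactly one agent, the *leader*, has that type. The other types, of which there is at least one, must all occur and may still repeat.

**Theorem 4.** *For $k\ge2$ and a suitable number of types, there is an observer-based protocol of order $O(\sqrt{k\log k})$ that has the convergence properties of Theorem 1 on every network with a unique leader. Every protocol that is exact on all such networks satisfies $3(n+1)^2+(n+1)\ge k$.*

**Proof.** *Construction.* Use the types $0,1,\dots,q$, where $q$ is a power of two, and put $p=\lceil(2k+1)/q\rceil$. Since $2k<pq$, there is a partial fraction expansion
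$$(q!)^p\,\frac{\prod_{l}(1+s^2/\omega_{il}^2)}{\prod_{b=1}^q(s+b)^p}=\sum_{b=1}^q\frac{\pi_{ib}(s)}{(s+b)^p},\qquad\deg\pi_{ib}<p .$$
Let $\tilde\Psi_i$ be $\phi^p$ times this function. It equals $1$ at $s=0$ and vanishes at $s=\pm\iota\omega_{il}$.

Each $\phi^p\pi_{ib}$ is a polynomial in $\phi$ of degree at most $p$. So agent $i$ obtains all the signals $w_i^b=\phi^p\pi_{ib}\,d_i$ from the chain in (6). Through $q$ channels, the leader receives the scalars $\Gamma_b=\mathbf 1^{\mathsf T}G_0w^b$.

A *round trip to type $b$* uses two channels. The leader feeds a signal into a channel to type $b$, and the output of that channel feeds a channel to the leader. If $e_0$ is the leader's coordinate vector, the round trip has the transfer function
$$\varrho_b=\mathbf 1^{\mathsf T}G_0G_be_0,\qquad\varrho_b(0)=1 .$$
These functions depend on the unknown graph, but they are scalars and hence commute.

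For an interval $J\subseteq\{1,\dots,q\}$, put
$$\varrho_J=\prod_{b\in J}\varrho_b,\qquad S_J=\varrho_J\sum_{b\in J}(s+b)^{-p}\,\Gamma_b .$$
The leader obtains $S_{\{b\}}$ by sending $\Gamma_b$ on one round trip, during which the agents of type $b$ apply $(s+b)^{-p}$. If $J$ has halves $J'$ and $J''$, then
$$S_J=\varrho_{J''}S_{J'}+\varrho_{J'}S_{J''},$$
which takes $|J|$ further round trips. This is the product-tree recursion of fast interpolation [12]. After $q(1+\log_2q)$ round trips in total, the leader has
$$S_{\{1,\dots,q\}}=\varrho_1\cdots\varrho_q\,\mathbf 1^{\mathsf T}G_0\,\mathrm{diag}(\tilde\Psi_1,\dots,\tilde\Psi_N)\,d .$$

The whole filter is a cascade of exponentially stable systems, so this signal converges exponentially to $\mathbf 1^{\mathsf T}d^0$. The leader uses it as its entry of $\hat d$ in (8), and all other agents use zero. The conclusion of Lemma 4 holds, and the convergence proof of Theorem 1 applies.

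We have $\mu=q(3+2\log_2q)+2$ and $n=2p+\mu$. Choosing $q$ within a factor of two of $\sqrt{k/\log k}$ gives $n=O(\sqrt{k\log k})$.

*Lower bound.* Take a unit-weight path with one agent of each type. Fix all labels except the frequencies $\Omega$ of an end agent $i$. Let $\alpha$ be its label, and let $o$ be the label of its neighbor $j$. The linearized network depends on $\Omega$ only through
$$A_\alpha-E_\alpha M_\alpha,\qquad E_\alpha M_o,\qquad E_oM_\alpha,\qquad b_\alpha .$$
These have $3\nu^2+\nu$ real entries, where $\nu=n+1$. If $\mathbf A$ is the state matrix of the network, the numerator $\det(sI-\mathbf A)H_{ji}(s)$ is polynomial in $s$ and in these entries.

Consider all pairs of an entry vector and a tuple $\Omega$ for which this numerator is nonzero and vanishes at $\iota\omega$ for every $\omega$ in $\Omega$. They form a semialgebraic set, with finitely many tuples over each entry vector. Its dimension is therefore at most $3\nu^2+\nu$. By (10), its projection onto the tuples contains an open subset of $\mathbb R^k$. Projections do not increase semialgebraic dimension [13], so $k\le3\nu^2+\nu$. ∎

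## 6 Conclusions

For exact, graph-independent, Laplacian-coupled protocols with $r$ repeatable types, rejecting $k$ observation sinusoids in resource allocation takes $\Theta(k/r+k^{2/3})$ states per agent. The local observer of [2] is essentially optimal with one type, and a shared filter is optimal in order for any number of types. For observer-based protocols with enough types and $1\ll\mu\ll k^{2/3}$, the optimal trade-off is $n^2\mu\sim8k^2$.

Two gaps remain in the finer estimates. We have not decided whether a protocol that is not observer-based can gain any of the factor two in Corollary 1. We also do not know whether the factor $\sqrt{\log k}$ in Theorem 4 is necessary.
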